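\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Ber}{Ber}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{Encoder Blind Compressed Sensing without a Model for the Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In encoder blind compressed sensing a decoder is given $Y=AX$, where $A$ is a sparse binary $m\times n$ matrix and the $N$ columns of $X$ are $k$-sparse. It must recover $X$, up to row permutation, without seeing $A$. Murray and Tanner showed that this is possible if the supports of $X$ are random and the nonzeros in each column have distinct subset sums. Here $X$ is a fixed matrix, and the only randomness lies in a sparse Bernoulli encoder. We prove that, up to polylogarithmic factors, blind recovery is possible whenever someone who knew the codes could recover the encoder. In particular, for $k\ge\log(nN)$ and every $X$ of full row rank, both factors can be recovered with high probability from $m=O(k\log^5(nN))$ measurements per code. Earlier guarantees for an arbitrary factor of full rank need $m\ge n$. This decoder is not computationally efficient. We also give a polynomial-time decoder that recovers every $X$ from $m=O(\mu k\log(2\mu)\log(nN))$ measurements, where $\mu\le k$ bounds the number of times a nonzero value is repeated in a column. For encoders of density at most $1/k$ we show that $\Omega(\mu k)$ are necessary. The worst-case blind measurement rate is therefore $k^2$, up to logarithmic factors.
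\end{abstract}

\section{Introduction}

Compressed sensing \cite{CT,Don} recovers a $k$-sparse vector $x\in\reals^n$ from $m\ll n$ measurements $y=Ax$, using knowledge of the encoder $A$. Murray and Tanner \cite{MT} asked whether a decoder can do without this knowledge. Their \emph{encoder blind} decoder receives $Y=AX$, where $X\in\reals^{n\times N}$ holds $N$ sparse codes, and must find both factors up to permutation.\footnote{This differs from the blind compressed sensing of \cite{GE}, where the encoder is known and the sparsifying basis is not.} They solve this problem efficiently under two assumptions on the codes. The supports must be independent and uniformly random, and the nonzeros of each code must be \emph{dissociated}, meaning that their subset sums are all different.

In compressed sensing, however, one chooses the encoder and not the signals. Supports may be correlated, and values may be binary or coarsely quantised. It is observed in \cite{MT} that badly chosen values might destroy the uniqueness of the factorisation. This raises the basic question of which matrices $X$ can be decoded blind, and from how many measurements.

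There is an obvious necessary condition for recovering both factors from $Y$: it must be possible to recover $A$ from $Y$ \emph{and} $X$. We show that, for a sparse random encoder and up to polylogarithmic factors, this condition also suffices to recover $X$ from $Y$ alone. The encoder can then be decoded just as if $X$ had been given. Sections \ref{sec:enc} and \ref{sec:model} describe the encoder and make the condition precise. Section \ref{sec:summary} states the results, and Section \ref{sec:related} compares them with earlier work.

\subsection{Compressed sensing and sparse Bernoulli encoders}\label{sec:enc}

Sparse binary encoders attain the usual measurement rate $O(k\log(n/k))$ when the decoder knows them \cite{BGIKS}. We use the simplest random construction, studied for example in \cite{Abd}. An \emph{encoder of density $p$} is an $m\times n$ matrix whose entries are independently $1$ with probability $p$ and $0$ otherwise. We take $p\le 1/k$.

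We read $Y$ by rows. Each row of $Y$ is the sum of a random subset of the rows of $X$. The task is thus to learn a collection of vectors from $m$ random subset sums. When $n\gg k$ each sum has many terms, and there may be far fewer sums than vectors.

Throughout, $k\le n$, and $k$-sparse means having at most $k$ nonzeros. We fix a number $M\ge C_0nN$, where $C_0$ is a large absolute constant, and write
\[
\Lambda=\ln M .
\]
The letters $C,c$ and the $O(\cdot)$ notation stand for absolute constants. Entropies are in nats, and $\oplus$ is the symmetric difference of sets.

\subsection{Row sets and their equivocation}\label{sec:model}

\begin{definition}[\textbf{Row set}]
The \emph{degree} of a family of vectors in $\reals^N$ is the largest number of its members that are nonzero in any one coordinate. A \emph{row set} is a set $\Xi\subset\reals^N\setminus\{0\}$ of degree at most $k$.
\end{definition}

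A row set has at most $kN\le M$ elements. If $X$ has $k$-sparse columns and its nonzero rows are distinct, then these rows form a row set. For $B\subseteq\Xi$ put $\sigma(B)=\sum_{\xi\in B}\xi$. Let $\Ber_\Xi(q)$ be the law of the subset of $\Xi$ that contains each element independently with probability $q$.

\begin{definition}[\textbf{Equivocation}]
The equivocation of $\Xi$ at density $q$ is
\[
H_q(\Xi)=H\big(T\mid\sigma(T)\big),\qquad T\sim\Ber_\Xi(q).
\]
\end{definition}

This is the uncertainty about one row of the encoder that remains for an observer who knows both $X$ and $Y$. It vanishes if the \emph{rows} of $X$ are dissociated, that is, if their $2^n$ subset sums are different. Every matrix of full row rank has dissociated rows, including binary matrices with highly correlated supports. So does every matrix with dissociated columns and no zero row.

\subsection{Summary of contributions}\label{sec:summary}

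The main result concerns the List and Select decoder, Algorithm \ref{alg:main}. It bounds the number of mistakes made by this blind decoder in terms of the uncertainty of an observer who knows the codes.

\begin{theorem}[\textbf{Blind recovery at a near optimal rate}]\label{thm:main}
There are absolute constants $c_0,C>0$ for which the following holds. Let $1/M\le q\le\min\{1/k,\,c_0/\Lambda\}$. Let $A$ be an encoder of the density $p=\Theta(q/\Lambda^2)$ given in \eqref{eq:par}, with $m=\lceil C\Lambda^5/q\rceil$ rows. Let $X\in\reals^{n\times N}$ be any fixed matrix with $k$-sparse columns whose nonzero rows are distinct, and let $\Xi$ be the set of these rows. Given only $Y=AX$ and $k,q,M$, Algorithm \ref{alg:main} returns a set $\hat\Xi$ such that
\[
|\hat\Xi\oplus\Xi|\le 512\,H_q(\Xi)/q
\]
with probability at least $1-1/M$. In particular, recovery is exact if $H_q(\Xi)<q/512$.
\end{theorem}

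\begin{corollary}\label{cor:main}
Take $q=\min\{1/(32k),\,c_0/\Lambda\}$, so that $m=O((k+\Lambda)\Lambda^5)$. Let $X$ have $k$-sparse columns, with $n\ge2$.
\begin{enumerate}
\item \textbf{Dissociated rows suffice.} If the rows of $X$ are dissociated, and in particular if $X$ has full row rank, then both $A$ and $X$ are recovered up to permutation with probability at least $1-1/M$.
\item \textbf{For random supports the values are irrelevant.} Suppose that $k\le n/(24\Lambda)$, that $N\ge 6\frac nk\ln n$, and that the supports are independent uniform $k$-subsets. With probability at least $1-1/n$ the supports have the following property. For every choice of the nonzero values, $A$ and $X$ are recovered up to permutation with probability at least $1-2/M$ over $A$.
\item \textbf{If the codes reveal the encoder, the codes can be found blind.} Suppose that some procedure which knows $X$ recovers an encoder $A'$ of density $q$, with at least $C'\Lambda/q$ rows, from $A'X$ with probability at least $1-1/n$. Here $C'$ is an absolute constant. Then Algorithm \ref{alg:main} recovers $X$ up to row permutation with probability at least $1-1/M$. This statement holds for every $q$ allowed in Theorem \ref{thm:main}.
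\end{enumerate}
\end{corollary}

The second result is an efficient decoder which needs no bound on the equivocation. Say that $X$ has \emph{multiplicity} at most $\mu$ if no nonzero value occurs more than $\mu$ times in any column. Every matrix with $k$-sparse columns has multiplicity at most $k$.

\begin{theorem}[\textbf{Every sparse matrix can be decoded blind in polynomial time}]\label{thm:poly}
Let $1\le\mu\le k$, $h=2+\lfloor\log_2\mu\rfloor$ and $p=1/(100hk)$. Let $A$ be an encoder of density $p$ with $m=\lceil C\mu kh\Lambda\rceil$ rows. There is a randomised decoder, using $\mathrm{poly}(k,N,\Lambda)$ arithmetic operations and comparisons, with the following guarantee. For every fixed $X$ with $k$-sparse columns and multiplicity at most $\mu$, it recovers the multiset of nonzero rows of $X$ from $AX$ with probability at least $1-1/M$.
\end{theorem}

\begin{proposition}[\textbf{Lower bounds}]\label{prop:lower}
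Let $k\ge2$ and $p\le1/k$. Consider a decoder that, for each $X$ in a given class, recovers the multiset of nonzero rows with probability at least $2/3$ from an encoder of density $p$.
\begin{enumerate}
\item If the class contains all $k$-sparse vectors of multiplicity at most $\mu$, then $m\ge\mu k/9$.
\item If it contains all binary $k^2\times2k$ matrices with $k$-sparse columns and distinct rows, then $m\ge ck^2/\ln^3k$.
\end{enumerate}
\end{proposition}

We comment on the scope of these results.
\begin{itemize}
\item \textbf{Measurement rate:} order $k$ measurements are needed even when $A$ is known, so Corollary \ref{cor:main} is optimal up to logarithmic factors. By Proposition \ref{prop:lower}, the equivocation term cannot be dropped from Theorem \ref{thm:main}. Distinct rows alone may require nearly $k^2$ measurements.
\item \textbf{Sample complexity:} any $n$ linearly independent codes suffice. For random supports, $N=O(\frac nk\log n)$ suffices even for binary codes. This order is optimal, since otherwise some column of $A$ is never used.
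\item \textbf{Computational complexity:} Algorithm \ref{alg:main} is an exhaustive search, so Theorem \ref{thm:main} is information theoretic. Theorem \ref{thm:poly} with $\mu=1$ is both efficient and near optimal. If the nonzeros of each code are merely distinct, then $m=O(k\log(nN))$ suffices for arbitrary supports.
\item \textbf{The encoder matters:} Corollary \ref{cor:main} fails for Gaussian encoders, however large $m$ is. For these the law of $AX$ depends only on $X^TX$, so the $2\times2$ identity cannot be told apart from a rotation.
\item \textbf{Other alphabets:} the proof of Theorem \ref{thm:main} uses only that the entries of $X$ lie in an abelian group. Over $\mathbb F_2$ it recovers error patterns from their syndromes under an unknown sparse parity check matrix.
\end{itemize}

\subsection{Related work}\label{sec:related}

The closest work is \cite{MT}, which introduced the problem and builds on the decoders for dissociated signals in \cite{MST}. It treats $k$ proportional to $n$, an encoder of constant column weight, random supports, dissociated columns and $N$ of order $\frac nk\log^2n$. We remove its assumptions on the codes at the price of logarithmic factors in $m$. Our encoders are therefore compressive only when $n/k$ exceeds a power of $\Lambda$, and the result of \cite{MT} is not subsumed in its own regime.

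An arbitrary factor $X$ has been treated before when $m\ge n$. Complete dictionary learning \cite{SWW,BN}, applied to $Y^T=X^TA^T$, recovers any invertible $X$ from a sparse random $A$ with order $n\log n$ rows. Behr and Munk \cite{BM} prove identifiability for an unknown finite alphabet design. In the binary case their separation condition is dissociation of the rows of $X$, but they also require every unit vector to be a row of $A$. Methods for factorisation with binary components \cite{SHL} and for the hidden subset sum problem \cite{NS,CG} likewise need $m\ge n$.

When $m<n$, the uniqueness theorems of \cite{HS,GH} allow general dictionaries, and \cite{GH} also allows noise. They need many codes in general position on each of a suitable family of supports. For example, the deterministic guarantee of \cite{GH} uses $n(k-1)\binom nk+n$ codes. Algorithms for nearly linear sparsity \cite{ABGM,BKS,NW} assume a distribution on the codes. Awasthi and Vijayaraghavan \cite{AV} allow very general supports, but need random values. We know of no earlier guarantee with $m=k\,\mathrm{polylog}(nN)$ for every sparse code matrix of full row rank.

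Several of our tools are borrowed. Majority votes over measurements with a single contribution are standard when the encoder is known, see \cite{LV}. The analysis of penalised likelihood through Hellinger affinity follows \cite{BC}, and is used for matrix factorisation in \cite{SJHG}. Counting the information in a superposition of random sets is in the spirit of the encoding proofs of the sunflower lemma \cite{ALWZ,Rao}. Theorem \ref{thm:poly} combines decompounding \cite{BG} with the partial identifiers of Wigderson and Yehudayoff \cite{WY}. The main new ingredient is the separation inequality, Theorem \ref{thm:sep}.

\section{The List and Select decoder}

\subsection{Overview}

Fix $q$ as in Theorem \ref{thm:main}, and set
\begin{equation}\label{eq:par}
D=\lceil8\Lambda\rceil,\qquad L=\lceil e^{24}\rceil D^2,\qquad p=\frac q{16L}.
\end{equation}
No attempt is made to optimise constants. As $M$ is large we have $\Lambda\le L\le M/16$, and hence $p\ge M^{-2}$. For a row set $\Xi$, let $P_\Xi$ be the law of $\sigma(B)$ with $B\sim\Ber_\Xi(p)$. The rows $y_1,\dots,y_m$ of $Y$ are independent samples from $P_\Xi$.

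The decoder splits these rows into two batches. From the first it builds a list of vectors that contains $\Xi$. With the second it selects a subset of the list by penalised maximum likelihood.

\subsection{A list containing every row}

Put $t=\lceil6\Lambda\rceil$ and $m_1=\lceil8t/p\rceil$. A collection of $t$ vectors has a \emph{majority vector} if, in each coordinate, one value is taken by more than half of them. Let $\cL$ be the set of nonzero majority vectors of all choices of $t$ among the first $m_1$ rows of $Y$.

\begin{lemma}[\textbf{The list is short and complete}]\label{lem:list}
We have $|\cL|\le e^{21\Lambda^2}$, and $\Xi\subseteq\cL$ with probability at least $1-M^{-2}$.
\end{lemma}

The proof is in Appendix \ref{app:lemmas}. The list may also contain many false rows, such as sums of true rows and fragments common to several of them. The difficulty is to reject these.

\subsection{Detailed summary of the decoder}

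Let $c_1$ be the constant in Theorem \ref{thm:sep} below. Put $m_2=\lceil50\Lambda^3/(c_1p)\rceil$ and $\gamma=c_1m_2p/\Lambda$. Then $m_1+m_2=O(\Lambda^5/q)$.

\begin{algorithm}[h]
\caption{LIST-AND-SELECT$(Y,k,q,M)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE Form $\cL$ from the rows $y_1,\dots,y_{m_1}$
\STATE Among all row sets $\Xi'\subseteq\cL$, let $\hat\Xi$ maximise
\[
\sum_{j=m_1+1}^{m_1+m_2}\ln P_{\Xi'}(y_j)-\frac{256\gamma}{q}H_q(\Xi')
\]
\STATE Let $\hat X$ have the elements of $\hat\Xi$ as its rows
\STATE Let row $j$ of $\hat A$ indicate a smallest subset of $\hat\Xi$ with sum $y_j$, or be zero if there is none
\STATE Return $\hat\Xi,\hat A,\hat X$
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees for List and Select}

There are at most $|\cL|^s$ candidates that differ from $\Xi$ in $s$ rows. We therefore need each of them to be rejected with an error exponent proportional to $s$, whatever algebraic relations hold between the true and false rows. The following theorem provides this.

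\begin{theorem}[\textbf{Separation inequality}]\label{thm:sep}
There is an absolute constant $c_1>0$ such that any two row sets $\Xi,\Xi'$ satisfy
\[
-\ln\sum_y\sqrt{P_\Xi(y)P_{\Xi'}(y)}\ \ge\ \frac{c_1p}{\Lambda}\left(|\Xi\oplus\Xi'|-128\,\frac{H_q(\Xi)+H_q(\Xi')}{q}\right).
\]
\end{theorem}

The idea is as follows. If the left side is small, there are nearly Bernoulli subsets $a\subseteq\Xi$ and $a'\subseteq\Xi'$ with equal sums. Superimpose $L$ independent copies of this pair. How much information is needed to say which copy each discrepancy came from? Because the subsets are nearly Bernoulli, at least half of the discrepancies cost $\ln L$ each.

On the other hand, small equivocation means that either superposition almost determines the other. This reveals the pool of discrepancies, and its degree is $O(\Lambda)$ rather than $k$. Within the pool, a set with zero sum splits into blocks of at least three elements, and only the first element of a block costs $\ln L$. Since $1/3<1/2$, discrepancies must be rare.

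\subsection{Supporting lemmas}

We use three standard facts. First, by Gibbs' inequality, a random member $B$ of a finite family $\cC$ of sets satisfies
\begin{equation}\label{eq:gibbs}
H(B)\le\E|B|\,\ln(1/\theta)+\ln\sum_{B'\in\cC}\theta^{|B'|}\qquad(\theta>0).
\end{equation}
Taking $\theta=M^{-7}$, a random subset $R$ of a fixed set of size at most $M^2$ satisfies
\begin{equation}\label{eq:sparse}
H(R)\le7\Lambda\,\E|R|+M^{-5}.
\end{equation}
Second, for any laws $P,Q$ and any function $f$,
\begin{equation}\label{eq:dv}
\E_Qf\le\KL(Q\|P)+\ln\E_Pe^f.
\end{equation}
Third, let $\kl(x,r)$ be the divergence between Bernoulli laws with means $x$ and $r$. Then
\begin{equation}\label{eq:kl}
\begin{gathered}
\kl(x,r)\ge x\ \text{ if }x\ge8r,\qquad \kl(x,r)\ge r/2-x,\\
\frac{(x-r)^2}{2\max\{x,r\}}\le\kl(x,r)\le\frac{(x-r)^2}{r(1-r)}.
\end{gathered}
\end{equation}
The first bound follows from $\kl(x,r)\ge x\ln(x/r)-x$, and the second from \eqref{eq:dv} with $f(u)=-u$. The remaining two are the usual Taylor and $\chi^2$ bounds. Inside $\KL$, a random variable stands for its law.

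Equivocation is defined under a product law. The next lemma transfers it to nearby laws, with a loss that does not grow linearly with $|\Xi|$.

\begin{lemma}[\textbf{Decoding a nearly Bernoulli set}]\label{lem:robust}
Let $\Xi$ be a row set and $0<r\le q/16$. Let $O\subseteq\Xi$ be random with $\KL(O\|\Ber_\Xi(r))\le\delta$.
\begin{enumerate}
\item There is a subset $R\subseteq O$, determined by $O$, such that $\E|R|\le\delta$ and $O\setminus R$ has degree at most $D$ with probability at least $1-M^{-7}$.
\item For any random set $\tilde O$ taking finitely many values, defined on the same probability space,
\[
H\big(O\mid\sigma(O),\tilde O\big)\le H_q(\Xi)+11\Lambda\big(\delta+q\,\E|O\oplus\tilde O|\big)+2M^{-5}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Counting subsets with a given sum}]\label{lem:count}
Let $(f_\xi)_{\xi\in F}$ be a finite family of vectors of degree at most $2D$, in which no vector occurs more than twice. For $z\in\reals^N$, let $\cC_z$ consist of the sets $B\subseteq F$ with $\sum_{\xi\in B}f_\xi=z$ that have no zero-sum subset of size one or two. If $0<\theta\le1/(4D)$, then
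\[
\sum_{B\in\cC_z}\theta^{|B|}\le\exp\big(8D\theta^3|F|\big).
\]
\end{lemma}

\begin{lemma}[\textbf{Opposite pairs are rare}]\label{lem:pairs}
Let $a$ be a random subset of a row set $\Xi$. The expected number of two-element sets $\{\xi,-\xi\}$ contained in $a$ is at most $\KL(a\|\Ber_\Xi(p))+2(p/q)^2H_q(\Xi)$.
\end{lemma}

These lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorem \ref{thm:sep}}

Write $\Delta$ for the left side of the inequality. Put $s=|\Xi\oplus\Xi'|$, $\bar H=H_q(\Xi)+H_q(\Xi')$ and $U=\Xi\cup\Xi'$. We may assume that $s\ge1$ and $\Delta<\infty$.

\medskip\noindent\textbf{Step 1: a coupling with equal sums.}
The law $Q=e^{\Delta}\sqrt{P_\Xi P_{\Xi'}}$ satisfies $\KL(Q\|P_\Xi)+\KL(Q\|P_{\Xi'})=2\Delta$. Draw $y\sim Q$. Draw $a$ from $\Ber_\Xi(p)$ conditioned on $\sigma(a)=y$, and $a'$ from $\Ber_{\Xi'}(p)$ conditioned on $\sigma(a')=y$. Then
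\begin{equation}\label{eq:budget}
\sigma(a)=\sigma(a'),\qquad\KL(a\|\Ber_\Xi(p))+\KL(a'\|\Ber_{\Xi'}(p))=2\Delta.
\end{equation}
Regard $a$ and $a'$ as subsets of $U$. Define
\[
\alpha_\xi=\prob(\xi\in a),\qquad\alpha'_\xi=\prob(\xi\in a'),\qquad w_\xi=\prob(\xi\in a\oplus a'),\qquad W=\sum_{\xi\in U}w_\xi.
\]
Divergence from a product law is at least the sum of the marginal divergences, so
\begin{equation}\label{eq:marg}
\sum_{\xi\in\Xi}\kl(\alpha_\xi,p)+\sum_{\xi\in\Xi'}\kl(\alpha'_\xi,p)\le2\Delta.
\end{equation}
We have $w_\xi=\alpha_\xi$ on $\Xi\setminus\Xi'$ and $w_\xi=\alpha'_\xi$ on $\Xi'\setminus\Xi$. The second bound in \eqref{eq:kl} therefore gives
\begin{equation}\label{eq:Wlow}
W\ge sp/2-2\Delta.
\end{equation}
The remaining steps bound $W$ from above. By symmetry we may assume that $\E|a\setminus a'|\ge W/2$. Errors will be measured in units of
\[
\varepsilon=\Lambda(qW+\Delta)+M^{-5}.
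\]

\medskip\noindent\textbf{Step 2: superimposing copies.}
Let $(a_j,a'_j)$, for $j\in[L]$, be independent copies of $(a,a')$. Let $S_\xi$ be the number of $j$ with $\xi\in a_j$, let $S=(S_\xi)_{\xi\in U}$, and let $O=\bigcup_ja_j$. Define $S'$ and $O'$ in the same way from the $a'_j$. With $r=1-(1-p)^L\le q/16$, data processing and \eqref{eq:budget} give
\begin{equation}\label{eq:union}
\KL(O\|\Ber_\Xi(r))+\KL(O'\|\Ber_{\Xi'}(r))\le2L\Delta.
\end{equation}
Record all the discrepancies in the set
\[
\Gamma=\{(j,\xi,+):\xi\in a_j\setminus a'_j\}\cup\{(j,\xi,-):\xi\in a'_j\setminus a_j\}.
\]
Its ground set has size at most $4LM\le M^2$, so \eqref{eq:sparse} applies to its subsets.

Call $\xi$ \emph{shared} if it lies in $a_j\cup a'_j$ for at least two values of $j$. Let $\Gamma_{\rm sh}$ consist of the triples of $\Gamma$ whose $\xi$ is shared. By independence of the copies,
\[
\E|\Gamma_{\rm sh}|\le L\sum_{\xi}w_\xi\min\{1,\,L(\alpha_\xi+\alpha'_\xi)\}.
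\]
If $\max\{\alpha_\xi,\alpha'_\xi\}<8p$, the summand is at most $qw_\xi$. Each other summand is at most $2\max\{\alpha_\xi,\alpha'_\xi\}$, and these add up to at most $4\Delta$ by \eqref{eq:kl} and \eqref{eq:marg}. Thus
\begin{equation}\label{eq:shared}
\E|\Gamma_{\rm sh}|\le L(qW+4\Delta).
\end{equation}

\medskip\noindent\textbf{Step 3: the discrepancies have large entropy.}
Let $\Pi$ be the set of pairs $(j,\xi)$ with $(j,\xi,+)\in\Gamma$ and $S_\xi=1$. It is determined by $(S,\Gamma)$, and $\E|\Pi|\ge LW/2-\E|\Gamma_{\rm sh}|$.

Let $\mathbf Q$ be the law of $\mathbf a=(a_1,\dots,a_L)$, and let $\mathbf P=\Ber_\Xi(p)^{\otimes L}$. Under $\mathbf P(\cdot\mid S)$, each $\xi$ with $S_\xi=1$ belongs to a uniformly random copy, independently of the other elements. So the event that $\xi\in a_j$ for all $(j,\xi)\in\Pi$ has probability $L^{-|\Pi|}$ under $\mathbf P(\cdot\mid S)$. It has probability one under the law $\mathbf Q(\cdot\mid S,\Gamma)$ of $\mathbf a$ given $(S,\Gamma)$. Consequently
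\begin{align*}
\E|\Pi|\,\ln L&\le\E\,\KL\big(\mathbf Q(\cdot\mid S,\Gamma)\,\|\,\mathbf P(\cdot\mid S)\big)\\
&=I(\mathbf a;\Gamma\mid S)+\E\,\KL\big(\mathbf Q(\cdot\mid S)\,\|\,\mathbf P(\cdot\mid S)\big)\le H(\Gamma\mid S)+2L\Delta.
\end{align*}
Using \eqref{eq:shared} and $\ln L\le\Lambda$, we obtain
\begin{equation}\label{eq:lower}
H(\Gamma\mid S)\ge\tfrac12LW\ln L-CL\varepsilon.
\end{equation}

\medskip\noindent\textbf{Step 4: one superposition almost determines the other.}
The pair $(S,\Gamma_{\rm sh})$ determines the excess $e_\xi=\max\{S'_\xi-1,0\}$ for every $\xi$. Indeed, if $\xi$ occurs in $\Gamma_{\rm sh}$, then every triple of $\Gamma$ involving $\xi$ lies in $\Gamma_{\rm sh}$, so $S'_\xi$ is known. If not, then either $S'_\xi=S_\xi$ or both are at most one, and so $e_\xi=\max\{S_\xi-1,0\}$.

By \eqref{eq:budget}, $\sum_\xi S_\xi\xi=\sum_\xi S'_\xi\xi$. Hence $(S,\Gamma_{\rm sh})$ also determines $\sigma(O')=\sum_\xi(S_\xi-e_\xi)\xi$. Since $O'$ and the excesses determine $S'$,
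\[
H(S'\mid S)\le H(\Gamma_{\rm sh})+H\big(O'\mid\sigma(O'),O\big).
\]
Bound the first term by \eqref{eq:sparse} and \eqref{eq:shared}. Bound the second by Lemma \ref{lem:robust}, using \eqref{eq:union} and $\E|O\oplus O'|\le LW$. The result is
\begin{equation}\label{eq:determine}
H(S'\mid S)\le\bar H+CL\varepsilon.
\end{equation}

\medskip\noindent\textbf{Step 5: given both superpositions, the discrepancies have small entropy.}
Let $R\subseteq O$ and $R'\subseteq O'$ be the sets from Lemma \ref{lem:robust}, so that $\E|R|+\E|R'|\le2L\Delta$. Define
\[
F=\{\xi:S_\xi+S'_\xi=1\}\setminus(R\cup R'),\qquad f_\xi=(S_\xi-S'_\xi)\,\xi\quad(\xi\in F).
\]
This family is determined by $(S,S')$, and no vector occurs in it more than twice. It has degree at most $2D$ except with probability $2M^{-7}$. Each element of $F$ lies in $a_j\oplus a'_j$ for exactly one $j$, so $\E|F|\le LW$.

Obtain $B_j$ from $F\cap(a_j\oplus a'_j)$ by deleting every element of an opposite pair $\{\xi,-\xi\}$ contained in $a_j$ or in $a'_j$. For distinct $\xi,\zeta\in F$, the equation $f_\xi+f_\zeta=0$ forces $\zeta=-\xi$ with equal signs. So $B_j$ has no zero-sum subset of size one or two.

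Let $\Gamma_{\rm ex}$ consist of the triples $(j,\xi,\pm)\in\Gamma$ with $\xi\notin B_j$. In such a triple, $\xi$ is shared, or is an unshared element of $R\cup R'$, or belongs to an opposite pair in copy $j$. By \eqref{eq:shared}, Lemma \ref{lem:pairs} and $p/q=1/(16L)$,
\[
\E|\Gamma_{\rm ex}|\le L(qW+4\Delta)+2L\Delta+2L\Big(2\Delta+\frac{2\bar H}{256L^2}\Big).
\]
As $L\ge\Lambda$, inequality \eqref{eq:sparse} gives $H(\Gamma_{\rm ex})\le\bar H+CL\varepsilon$.

The signed sum of all the discrepancies of copy $j$ is zero. Therefore $\Gamma_{\rm ex}$ determines $z_j=\sum_{\xi\in B_j}f_\xi$, and $B_j\in\cC_{z_j}$. Take $\theta=(8DL)^{-1/3}$, which is at most $1/(4D)$ because $L\ge8D^2$. Apply \eqref{eq:gibbs} conditionally on $(S,S',\Gamma_{\rm ex})$. Bound the sum over $\cC_{z_j}$ by Lemma \ref{lem:count} when $F$ has degree at most $2D$, and by $2^{|U|}$ otherwise. This gives
\begin{align*}
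H(B_j\mid S,S',\Gamma_{\rm ex})&\le W\ln(1/\theta)+8D\theta^3LW+4M^{-6}\\
&=W\big(\tfrac13\ln(8DL)+1\big)+4M^{-6}.
\end{align*}
The set $\Gamma$ is determined by $S$, $S'$, $\Gamma_{\rm ex}$ and $B_1,\dots,B_L$. Hence
\begin{equation}\label{eq:upper}
H(\Gamma\mid S,S')\le LW\big(\tfrac13\ln(8DL)+1\big)+\bar H+CL\varepsilon.
\end{equation}

\medskip\noindent\textbf{Step 6: comparing the bounds.}
Insert \eqref{eq:lower}, \eqref{eq:determine} and \eqref{eq:upper} into $H(\Gamma\mid S)\le H(S'\mid S)+H(\Gamma\mid S,S')$, and divide by $L$. By \eqref{eq:par},
\[
\tfrac12\ln L-\tfrac13\ln(8DL)-1=\tfrac16\ln(L/D^2)-\ln2-1>2.
\]
It follows that
\[
2W\le2\bar H/L+C\Lambda qW+C\Lambda\Delta+CM^{-5}.
\]
Choose $c_0\le\min\{1/C,1/2\}$, so that $C\Lambda q\le1$. Since $p\ge M^{-2}$ and $M$ is large, $CM^{-5}\le sp/4$. Using $1/L=16p/q$ and \eqref{eq:Wlow}, we conclude that
\[
\frac{sp}4\le\frac{32p\bar H}{q}+(C\Lambda+2)\Delta.
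\]
This rearranges to the claimed inequality. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Condition on a first batch for which $\Xi\subseteq\cL$. The second batch is independent of it. Fix a row set $\Xi'\subseteq\cL$ with $s=|\Xi\oplus\Xi'|>512H_q(\Xi)/q$. If $\Xi'$ scores at least as well as $\Xi$, then
\[
\prod_{j=m_1+1}^{m_1+m_2}\sqrt{\frac{P_{\Xi'}(y_j)}{P_\Xi(y_j)}}\ \ge\ \exp\Big(\frac{128\gamma}q\big(H_q(\Xi')-H_q(\Xi)\big)\Big).
\]
By Theorem \ref{thm:sep}, the left side has expectation at most
\[
\exp\Big(-\gamma s+\frac{128\gamma}q\big(H_q(\Xi)+H_q(\Xi')\big)\Big).
\]
Markov's inequality bounds the probability of this event by
\[
\exp\big(-\gamma s+256\gamma H_q(\Xi)/q\big)\le e^{-\gamma s/2}\le e^{-25\Lambda^2s}.
\]
There are at most $|\cL|^s\le e^{21\Lambda^2s}$ candidates at distance $s$. Summing over $s\ge1$ gives a probability of at most $M^{-2}$. Adding the failure probability in Lemma \ref{lem:list} completes the proof. \qed

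\subsection{Proof of Corollary \ref{cor:main}}

\emph{Statement 1.} Dissociated rows are distinct and nonzero, and they have $H_q(\Xi)=0$. So $\hat\Xi=\Xi$. Each $y_j$ is the sum of exactly one subset of $\Xi$, so $\hat A$ is also correct.

\emph{Statement 2.} Fix a set of $r\le n/(2k)$ row indices. A random support meets it exactly once with probability at least
\[
\frac{rk}n\Big(1-\frac{(r-1)(k-1)}{n-1}\Big)\ge\frac{rk}{2n}.
\]
The probability that none of the $N$ supports does so is at most $n^{-3r}$. By a union bound, with probability at least $1-1/n$ every nonempty set of at most $n/(2k)$ indices is met exactly once by some support.

On this event, whatever the nonzero values, different sets of at most $n/(4k)$ rows have different sums. In particular the rows are distinct and nonzero. A Bernoulli subset of density at most $1/(32k)$ has more than $n/(4k)$ elements with probability at most $(e/8)^{n/(4k)}\le M^{-6}$.

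By Fano's inequality, if $T$ can be guessed from $\sigma(T)$ with error probability at most $\phi\le1$, then
\begin{equation}\label{eq:fano}
H_q(\Xi)\le\phi\ln(e/\phi)+\phi n\ln2.
\end{equation}
With $\phi=M^{-6}$ this is less than $q/512$, so $\hat\Xi=\Xi$. Except with probability $mM^{-6}\le1/M$, every row of $A$ has at most $n/(4k)$ ones. It is then the unique smallest subset with its sum.

\emph{Statement 3.} Let $A'$ have $m'$ rows. They are independent, so the best procedure that knows $X$ decodes them separately. Its error probability $\phi$ on one row satisfies $(1-\phi)^{m'}\ge1-1/n$. Hence $\phi\le2/(nm')\le2q/(C'n\Lambda)$. A zero or repeated row of $X$ would force $\phi\ge q(1-q)$, so there is none. For $C'$ large enough, \eqref{eq:fano} gives $H_q(\Xi)<q/512$. \qed

\section{A polynomial-time decoder for arbitrary codes}

In this section $p=1/(100hk)$, as in Theorem \ref{thm:poly}, and the rows of $X$ need not be distinct.

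\subsection{Counting rows with a given pattern}

For $I\subseteq[N]$ and nonzero $v\in\reals^I$, let $\kappa(I,v)$ be the number of rows of $X$ whose restriction to $I$ equals $v$.

\begin{lemma}[\textbf{Exact counts}]\label{lem:oracle}
Let $X$ have $k$-sparse columns and multiplicity at most $\mu$. Fix $I$ with $|I|\le h$, and a nonzero $v\in\reals^I$. Then $\kappa(I,v)$ can be computed with probability at least $3/4$ from $O(\mu/p)$ rows of $Y$, using $\mathrm{poly}(k)$ operations.
\end{lemma}

The proof is in Appendix \ref{app:poly}.

\subsection{Proof of Theorem \ref{thm:poly}}

Set aside $O(\Lambda/p)$ rows of $Y$. In each of them, a given nonzero entry of $X$ is the only contribution to its column with probability at least $p(1-p)^k\ge p/2$. So with probability at least $1-M^{-2}$, every nonzero value in column $i$ of $X$ appears in column $i$ of these rows, for all $i$.

Split the remaining rows into $O(\Lambda)$ batches of the size required by Lemma \ref{lem:oracle}. Taking the majority answer over the batches computes any fixed $\kappa(I,v)$ with error probability at most $M^{-10}$. We first describe the decoder assuming that all answers are correct.

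Query $\kappa(\{i\},u)$ for each nonzero value $u$ seen in column $i$ of the rows set aside. This identifies the set $V_i$ of nonzero values in column $i$ of $X$, with their multiplicities. For each $i$ and $u\in V_i$, we now reconstruct the at most $\mu$ rows whose $i$th entry is $u$, one coordinate at a time.

Suppose that their distinct restrictions to a set $J\ni i$ are known. These restrictions can be ordered as $w_1,\dots,w_g$ so that each $w_b$ differs from every later one on some set $I_b\subseteq J$ with $|I_b|\le\log_2\mu$. This is the halving argument of \cite{WY}. Choose a coordinate on which the current vectors are not all equal, and keep those taking a least frequent value there. Repeat until one vector $w_1$ remains. Then remove $w_1$ and start again.

Take $i'\notin J$ and $u'\in V_{i'}\cup\{0\}$. Let $n_b$ be the number of rows equal to $w_b$ on $J$ and to $u'$ at $i'$. Query the pattern that equals $w_b$ on $I_b\cup\{i\}$ and $u'$ at $i'$. This pattern is nonzero and has at most $h$ coordinates. The answer is
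\[
n_b+\sum_{b'<b:\ w_{b'}=w_b\text{ on }I_b}n_{b'}.
\]
This triangular system determines every $n_b$. We thus learn the restrictions to $J\cup\{i'\}$, with multiplicities. Continue until $J=[N]$. Each row is reported only in the run belonging to its first nonzero coordinate.

Conditionally on the rows set aside, the queries made when all answers are correct form a fixed list. Its length is $O(N\Lambda/p+\mu k^2N^2)$, which is at most $M^6$. A union bound over this list finishes the proof. The number of rows used is $O(\mu\Lambda/p)=O(\mu kh\Lambda)$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}

Let $X'$ be obtained from $X$ by replacing a nonzero row $l$ with zero. Let $P$ and $P'$ be the laws of a row of $AX$ and of $AX'$. For a row $a$ of $A$, put $\pi_l(y)=\prob(a_l=1\mid aX=y)$. Then $P'(y)/P(y)=(1-\pi_l(y))/(1-p)$, so
\[
\KL(P'\|P)\le\chi^2(P'\|P)=\mathrm{Var}_P(\pi_l)/(1-p)^2.
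\]
By Pinsker's inequality, a decoder that succeeds on both $X$ and $X'$ needs $m\KL(P'\|P)\ge2/9$.

For Statement 1, let $X$ be a single column with $\mu$ ones. Then $\pi_l=y/\mu$, and the divergence is at most $p/(\mu(1-p))\le2/(\mu k)$.

For Statement 2, let the rows of $X$ be $e_i+e_{k+j}$ for $i,j\in[k]$. Then $a$ is a random bipartite graph and $y$ is its degree sequence. Let $d$ be its maximum degree, and let $n_t$ be the number of right vertices of degree $t$. Given $y$, right vertices of equal degree are exchangeable. Also $\sum_j\pi_{ij}=y_i\le d$. Hence $\pi_{ij}\le d/n_{y_{k+j}}$, and
\[
k^2\,\E\pi_{11}^2=\E\sum_{i,j}a_{ij}\pi_{ij}\le\E\Big[d\sum_j\frac{y_{k+j}}{n_{y_{k+j}}}\Big]\le\E d^3=O(\ln^3k).
\]
The last step uses $\prob(d\ge t)\le2k/t!$, which holds because $p\le1/k$. The divergence is therefore $O(\ln^3k/k^2)$. \qed

\section{Concluding remarks and potential extensions}

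Encoder blind compressed sensing does not need a probabilistic model for the codes. With a sparse random encoder, about $k^2$ measurements suffice for every $X$, and in the worst case that many are needed. About $k$ suffice whenever the codes would reveal the encoder. Three questions are left open.
\begin{itemize}
\item \textbf{Efficiency:} can every sparse $X$ of full row rank be recovered from $k\,\mathrm{polylog}(nN)$ measurements in polynomial, or even quasi-polynomial, time?
\item \textbf{Logarithmic factors:} of the five in Theorem \ref{thm:main}, two come from the size of the list, two from the number of copies $L$, and one from describing exceptional elements. We do not know whether $O(k\log(nN))$ measurements suffice.
\item \textbf{Noise:} both decoders use exact measurements. For integer codes, entrywise errors smaller than $1/2$ can be rounded away. An analogue of Theorem \ref{thm:main} for general noise would need a robust form of Lemma \ref{lem:count}.
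\end{itemize}

\appendix

\section{Supporting lemmas for Theorem \ref{thm:main}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:list}]
Since $t\le7\Lambda$ and $m_1\le M^3$, we have $|\cL|\le m_1^t\le e^{21\Lambda^2}$.

Fix $\xi\in\Xi$. By a Chernoff bound, $\xi$ contributes to fewer than $t$ of the first $m_1$ rows with probability at most $e^{-m_1p/8}\le M^{-6}$. Otherwise, consider the first $t$ rows to which it contributes, and fix a coordinate $i$. Independently in each of these rows, some other vector contributes to coordinate $i$ with probability at most $kp\le1/16$. This happens in at least half of the rows with probability at most $2^t16^{-t/2}\le M^{-4}$. If it happens for no $i$, then $\xi$ is the majority vector of these rows. A union bound over $\xi$ and $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:robust}]
We delete a few elements of $O$ and then add random ones, so as to obtain an exact sample from $\Ber_\Xi(q)$.

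Order $\Xi$. Let $r_\xi$ be the conditional probability that $\xi\in O$, given which earlier elements lie in $O$. The chain rule gives $\sum_\xi\E\kl(r_\xi,r)\le\delta$. Call $\xi$ \emph{heavy} if $r_\xi>q/2$. Let $R$ be the set of heavy elements of $O$, and put $B=O\setminus R$. Since $q/2\ge8r$, the first bound in \eqref{eq:kl} gives
\[
\E|R|=\sum_\xi\E\big[r_\xi\mathbf 1_{\xi\text{ heavy}}\big]\le\delta.
\]

Put $\bar r_\xi=0$ if $\xi$ is heavy, and $\bar r_\xi=r_\xi$ otherwise. Let $z(x)=(q-x)/(1-x)$. On $[0,q/2]$ this function is $1$-Lipschitz and takes values in $[q/2,q]$. Given $(O,\tilde O)$, form a set $Z$ by including each $\xi$ independently with probability $z(\bar r_\xi)$. Let $T=B\cup Z$.

Given the restrictions of $O$ and $Z$ to the elements before $\xi$, the probability that $\xi\in T$ is $\bar r_\xi+(1-\bar r_\xi)z(\bar r_\xi)=q$. Hence $T\sim\Ber_\Xi(q)$. The degree of $T$ exceeds $D$ with probability at most $N(kq)^D/D!\le Ne^{-D}\le M^{-7}$. As $B\subseteq T$, Statement 1 follows.

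Next we show that $Z$ carries little information. We claim that $(\bar r_\xi-r)^2/q\le\kl(r_\xi,r)$. If $\xi$ is not heavy, this is the quadratic lower bound in \eqref{eq:kl}. If $\xi$ is heavy, then $r^2/q\le r_\xi\le\kl(r_\xi,r)$. Now compare the conditional law of $Z$ with the fixed law $\Ber_\Xi(z(r))$. Using the upper bound in \eqref{eq:kl} and $q\le1/2$,
\[
I(Z;O,\tilde O)\le\sum_\xi\E\kl\big(z(\bar r_\xi),z(r)\big)\le\sum_\xi\E\,\frac{4(\bar r_\xi-r)^2}{q}\le4\delta.
\]
Since $(\sigma(O),\tilde O)$ is a function of $(O,\tilde O)$, the chain rule also gives $I(O;Z\mid\sigma(O),\tilde O)\le4\delta$.

Let $J=Z\cap(O\oplus\tilde O)$, so that $\E|J|\le q\,\E|O\oplus\tilde O|$. The variables $\sigma(O),\tilde O,Z,R,J$ determine
\[
B\cap Z=\big((Z\cap\tilde O)\oplus J\big)\setminus R
\quad\text{and}\quad
\sigma(T)=\sigma(O)-\sigma(R)+\sigma(Z)-\sigma(B\cap Z).
\]
Together with $T$ they determine $O=(T\setminus Z)\cup(B\cap Z)\cup R$. Therefore
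\[
H\big(O\mid\sigma(O),\tilde O\big)\le4\delta+H(R)+H(J)+H\big(T\mid\sigma(T)\big).
\]
The last term is $H_q(\Xi)$. Applying \eqref{eq:sparse} to $R$ and $J$ proves Statement 2.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
We take a set $B\in\cC_z$ apart one element at a time. While the remaining elements have a nonzero sum, look at the first nonzero coordinate of this sum, and remove a remaining element that is nonzero there. The sum is determined by $z$ and the earlier removals, so each such step has at most $2D$ possible outcomes.

Call the elements removed before the sum first vanishes the \emph{initial segment}. If $z=0$ it is empty. Otherwise the possible initial segments have total weight at most $\sum_{t\ge1}(2D\theta)^t\le1$, where a set of size $t$ has weight $\theta^t$.

Whenever the remainder is nonempty and has sum zero, remove an arbitrary element and continue as before until the sum vanishes again. Call the elements removed in this round a \emph{block}. A block has sum zero, so its size $t$ is at least $3$. There are at most $|F|$ choices for its first element and $2D$ for each intermediate element. There are at most two choices for the last element, because its vector is determined by the others. The possible blocks thus have total weight at most
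\[
\sum_{t\ge3}2|F|(2D)^{t-2}\theta^t\le8D\theta^3|F|.
\]
Finally, $B$ is the disjoint union of an initial segment and a set of blocks. The total weight of all sets of blocks is $\prod_{\text{blocks }b}(1+\theta^{|b|})\le\exp(8D\theta^3|F|)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pairs}]
Suppose that $\Xi$ contains $g$ opposite pairs. They are disjoint. By \eqref{eq:dv}, the expectation in question is at most
\[
\KL(a\|\Ber_\Xi(p))+g\ln\big(1+(e-1)p^2\big)\le\KL(a\|\Ber_\Xi(p))+2gp^2.
\]
It remains to show that $H_q(\Xi)\ge gq^2$. Reveal $T\sim\Ber_\Xi(q)$ outside the pairs, and for each pair reveal $\mathbf 1_{\xi\in T}-\mathbf 1_{-\xi\in T}$. This determines $\sigma(T)$. It does not tell whether both or neither of the members of a pair are present. Each pair independently retains conditional entropy at least $q^2\ln\big(1+(1-q)^2/q^2\big)$, which is at least $q^2$ since $q\le1/4$.
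\end{proof}

\section{Accuracy of the counting procedure}\label{app:poly}

\begin{proof}[Proof of Lemma \ref{lem:oracle}]
We work in the commutative Banach algebra $\ell^1(\reals^I)$ under convolution, where $\reals^I$ is treated as a discrete group. Write $\delta_u$ for a point mass. When $\|f-\delta_0\|_1<1$, define
\[
\log f=\sum_{r\ge1}\frac{(-1)^{r-1}}r(f-\delta_0)^{*r}.
\]

Let $\beta=p/(1-p)$, and let $\nu$ be the law of a row of $Y$ restricted to $I$. At most $hk$ rows of $X$ have a nonzero restriction $u_l$ to $I$. The law $\nu$ is the convolution of the factors $(1-p)(\delta_0+\beta\delta_{u_l})$. Hence $\rho=\nu-\delta_0$ has $\|\rho\|_1\le2hkp=0.02$, and
\[
\log\nu=\sum_l\Big(\ln(1-p)\,\delta_0+\sum_{r\ge1}\frac{(-1)^{r-1}\beta^r}r\,\delta_{ru_l}\Big).
\]
Indeed, the right side has norm below $\ln2$ and its exponential is $\nu$. As $v\ne0$, it follows that
\begin{equation}\label{eq:bias}
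|(\log\nu)(v)-\beta\kappa(I,v)|\le hk\beta^2\le\beta/50.
\end{equation}

Let $\hat\nu$ be the empirical law of $m_0=\lceil C\mu/p\rceil$ rows, and put $e=\hat\nu-\nu$. Since $\E\|\hat\nu-\delta_0\|_1\le0.02$, we have $\|\hat\nu-\delta_0\|_1\le1/4$ with probability at least $0.92$. On this event $\|\rho\|_1+\|e\|_1\le0.29$, and expanding the series gives
\[
\log\hat\nu-\log\nu=\nu^{-1}*e+e*e*w,\qquad\|w\|_1\le\sum_{r\ge2}\frac1r\binom r2(0.29)^{r-2}\le1.
\]
By Cauchy--Schwarz, $|(e*e*w)(v)|\le\|e\|_2^2$. Moreover $\E\|e\|_2^2\le1/m_0$.

To bound the linear term, fix $i\in I$ with $v_i\ne0$, and define
\[
[f]=\sup_{t\ne0}\sum_{u:\,u_i=t}|f(u)|.
\]
Splitting according to whether the argument of $g$ vanishes in coordinate $i$ shows that $[f*g]\le[f]\|g\|_1+\|f\|_1[g]$. Let $a$ be a row of $A$ and $y=aX$. For $t\ne0$,
\[
\prob(y_i=t)\le\sum_{l:\,X_{li}\ne0}\prob(a_l=1,\ y_i=t)\le\beta\sum_{l:\,X_{li}\ne0}\prob(y_i=t-X_{li})\le\beta\mu,
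\]
because each value $X_{li}$ occurs at most $\mu$ times. Thus $[\rho]=[\nu]\le\beta\mu$. From $\nu^{-1}=\sum_{r\ge0}(-\rho)^{*r}$ we get $\|\nu^{-1}\|_1\le2$ and $[\nu^{-1}]\le2\beta\mu$. The linear term $(\nu^{-1}*e)(v)$ has mean zero, and its variance is at most
\[
\frac1{m_0}\sum_u\nu(u)\,\nu^{-1}(v-u)^2\le\frac2{m_0}\big[\nu*|\nu^{-1}|\big]\le\frac{8\beta\mu}{m_0}.
\]
For $C$ large, the inequalities of Markov and Chebyshev now show that, with probability at least $0.9$, both $\|\hat\nu-\delta_0\|_1\le1/4$ and $|(\log\hat\nu-\log\nu)(v)|\le\beta/5$.

It remains to evaluate $(\log\hat\nu)(v)$. Put $\hat\rho=\hat\nu-\delta_0$, and truncate the series after $O(\ln(1/p))$ terms. If $\hat\rho\ne0$, draw $u_1,\dots,u_r$ independently from $|\hat\rho|/\|\hat\rho\|_1$. Then $\hat\rho^{*r}(v)$ is the expectation of
\[
\|\hat\rho\|_1^r\ \mathbf 1_{u_1+\dots+u_r=v}\prod_{j=1}^r\mathrm{sign}\,\hat\rho(u_j),
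\]
which is at most $4^{-r}$ in absolute value. So $\mathrm{poly}(1/p)$ trials estimate $(\log\hat\nu)(v)$ to within $\beta/10$ with probability at least $0.9$. Together with \eqref{eq:bias}, the total error is less than $\beta/2$. Dividing by $\beta$ and rounding therefore returns $\kappa(I,v)$ with probability at least $3/4$.
\end{proof}

\end{document}
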